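# Is Weighted Score Matching Suitable for Long Event Sequences?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted score matching (WSM) fits a point process without computing its normalizing constant. It is made consistent by a weight that vanishes when neighbouring events meet, and the best choice of this weight has remained open. We determine, up to constants, what the best weight achieves for a two-parameter process with a slow trend and a nearest-neighbour interaction. From $M$ independent sequences of length $T$, maximum likelihood has asymptotic squared error of order $1/(MT)$. For WSM, the optimum over all weights computed from the timestamps is of order $1/(MT^{1/3})$, even if the weight may use the true parameter. We construct a weight attaining this order. It looks $T^{2/3}$ events ahead, which is necessary. With bounded look-ahead the error does not tend to zero as $T$ grows, and with the distance-to-boundary weight it can grow linearly in $T$. A matrix-valued weight, computable in linear time, restores the maximum likelihood rate.

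## 1 Introduction

The likelihood of a point process usually contains a normalizing constant that is expensive to evaluate. Score matching [8] avoids it by comparing derivatives of log-densities, as do the variational estimators of spatial statistics [1, 6]. These methods rest on integration by parts. On a bounded domain, the resulting boundary terms can be removed by a weight that vanishes on the boundary [9, 12, 16].

Cao, Meng, Ke and Zhou [4] showed that earlier score matching objectives for point processes had omitted these terms. They introduced WSM, in which the weight of each event vanishes when it meets either neighbour. They presented it for Poisson processes, together with an autoregressive version for Hawkes processes. Cao, Zhang and Zhou [5] extended WSM to general finite point processes with smooth densities, including exponential families.

The error bounds in [4] concern the number $M$ of sequences. The sequence length and the weight enter through a coefficient, which is a ratio. Following [12], the authors maximize its denominator and arrive at the distance to the boundary. They leave the optimization of the whole ratio open [4, Section 5.3 and Appendices C.4–C.5]. It is therefore unclear whether a good weight lets WSM gain as much from a long sequence as maximum likelihood estimation (MLE) does.

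Existing efficiency results do not answer this question. Koehler, Heckett and Risteski [10] prove that unweighted score matching is inefficient when the distribution has a bottleneck. Nagai and Yano [13] characterize when score matching is exactly efficient, and Kume and Walker [11] combine several weights by the generalized method of moments. We know of no earlier bound that covers all weights and tracks the sequence length. The obstruction found here is also different from a bottleneck. Given the number and types of the events, our density is log-linear on a simplex, and the loss comes from the boundary condition on the weight.

Our contributions are as follows. **(1)** For a simple two-parameter process, we show that the boundary condition of [4] is necessary for consistency. We then show that every weight of the timestamps satisfying it loses a factor of order $T^{2/3}$ in variance against MLE. **(2)** We construct weights that match this bound, and we determine how far ahead such weights must look. The same rate is minimax when the weight may also read the marks of the events. **(3)** We prove that a matrix-valued weight attains the MLE rate, which separates matrix weights polynomially from per-event weights.

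## 2 Preliminaries

This section defines the model, the estimator and the measure of error.

### 2.1 A Point Process with Trend and Interaction

A sequence consists of timestamps $\mathcal T=(t_1<\dots<t_N)$ in $[0,T]$, with $N$ random, and types $k_0,\dots,k_N\in\{-1,1\}$. Here $k_0$ is an observed initial type. Put $t_0=0$ and $t_n=T$ for $n>N$. The gaps are $x_n=t_{n+1}-t_n$ for $0\le n\le N$. For $\vartheta=(\theta,\beta)$, the density is

$$
p_\vartheta(\mathcal T,k)\propto 2^{-(N+1)}e^{\theta S+\beta\Phi},\qquad
S=\sum_{n=1}^N\Big(\frac{t_n}{T}-\frac12\Big),\qquad
\Phi=\sum_{n=0}^N k_nx_n. \tag{1}
$$

The parameter $\theta$ is a trend: at $\beta=0$ the timestamps form a Poisson process with intensity $e^{\theta(t/T-1/2)}$. The parameter $\beta$ is an interaction: for $\beta>0$, events of type $1$ tend to be followed by longer waits. A sequence contains of order $T$ events.

Throughout, the true parameter satisfies $|\theta|\le1$ and $0<\beta\le1/10$, and $T\ge T_0$. The positive constants $c$, $C$ and $T_0$ depend only on $\beta$. We write $f\asymp g$ for $cg\le f\le Cg$.

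### 2.2 Weighted Score Matching

Write $\partial_n=\partial/\partial t_n$. The score of (1) is

$$
\psi_n=\partial_n\log p_\vartheta=\vartheta^\top a_n,\qquad a_n=(1/T,\,D_n)^\top,\qquad D_n=k_{n-1}-k_n.
$$

A **weight** is a family of functions $h_n(\mathcal T)\ge0$, $1\le n\le N$, each absolutely continuous in $t_n\in[t_{n-1},t_{n+1}]$, such that

$$
\mathbb E\sum_n h_n>0,\qquad \mathbb E\Big[\sum_n\big(h_n+|\partial_nh_n|\big)\Big]^2<\infty .
$$

It may depend on all timestamps, on $N$, on $T$ and on the true parameter. It is **valid** if $h_n=0$ at $t_n=t_{n-1}$ and at $t_n=t_{n+1}$, for almost every value of the other timestamps. This is the boundary condition of [4] for model (1).

Since $\partial_n\psi_n=0$, the implicit WSM loss [4, Theorem 3.3] of one sequence is

$$
\sum_{n=1}^N\Big(\tfrac12h_n\psi_n^2+\psi_n\,\partial_nh_n\Big).
$$

The estimator $\hat\vartheta$ minimizes over $\mathbb R^2$ the average of this loss on $M$ independent sequences. At the true parameter, define

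$$
U=\sum_n a_n(\partial_nh_n+h_n\psi_n),\qquad G=\mathbb E\sum_n h_na_na_n^\top,\qquad K=\mathbb E\,UU^\top .
$$

The matrix $G$ is invertible because $D_n$ is not constant given $\mathcal T$. The loss is quadratic in $\vartheta$, so $\hat\vartheta\to\vartheta-G^{-1}\mathbb EU$ almost surely as $M\to\infty$. If $\mathbb EU=0$, the central limit theorem gives

$$
\sqrt M(\hat\vartheta-\vartheta)\ \Rightarrow\ \mathcal N(0,\Sigma),\qquad \Sigma=G^{-1}KG^{-1}.
$$

We write $\sigma_\theta^2$ and $\sigma_\beta^2$ for the diagonal entries of $\Sigma$, and set $\operatorname{Risk}(h)=\sigma_\theta^2+\sigma_\beta^2$. An inconsistent estimator is assigned infinite risk.

## 3 Lower Bounds for Weighted Score Matching

We first examine the weights proposed so far, and then give bounds for all weights. Proofs are in the appendices.

### 3.1 Failure of Existing Weights

One might hope to improve WSM by relaxing its boundary condition. In model (1) this is impossible.

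**Proposition 3.1.** *The WSM estimator is consistent if and only if the weight is valid.*

In particular, the weights $h_n=w(t_n)$ of [5] are inconsistent here. This does not contradict [5], which assumes that the density stays smooth when two events pass each other.

The weight suggested in [4, Appendix C.5] is the distance from $\mathcal T$ to the boundary of its simplex:

$$
h_n=\rho:=\min\{x_0,\ x_1/\sqrt2,\ \dots,\ x_{N-1}/\sqrt2,\ x_N\}.
$$

It is valid, but its error grows with the length of the sequences.

**Proposition 3.2.** *At $\theta=0$, the distance weight has $\sigma_\theta^2\ge cT$. The same holds in the one-parameter Poisson model with $\beta=0$, where MLE has asymptotic variance $12/T$.*

### 3.2 A Lower Bound for All Weights

Our main lower bound is a trade-off between the two parameters.

**Theorem 3.3.** *Every valid weight satisfies*

$$
\sigma_\theta^2\,\sigma_\beta^4\ \ge\ \frac cT .
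$$

*Consequently, every weight has $\operatorname{Risk}(h)\ge cT^{-1/3}$.*

For MLE, both variances are at most $C/T$ (Theorem 5.1). WSM therefore needs of order $T^{2/3}$ times as many sequences for the same asymptotic accuracy.

The theorem also limits any WSM bound of the kind given in [4, Theorem 5.4]. If $\|\hat\vartheta-\vartheta\|\le A/\sqrt M$ with probability at least $1/2$ for all large $M$, then $A\ge cT^{-1/6}$. MLE achieves $A=CT^{-1/2}$.

The following heuristic explains the exponent. Scale the weight to have typical size one, and suppose that it falls to zero on gaps shorter than $\varepsilon$. Then $\partial_nh_n$ has size $1/\varepsilon$ on a fraction $\varepsilon$ of the events, which makes $\sigma_\beta^2$ about $1/(T\varepsilon)$. Such gaps occur every $1/\varepsilon$ events, so $h_n$ must change by about $\varepsilon$ per event. In the equation for the trend, each difference $h_{n+1}-h_n$ is multiplied by a random type, which makes $\sigma_\theta^2$ at least about $T\varepsilon^2$. The two errors balance at $\varepsilon=T^{-2/3}$. The proof uses explicit test functions and assumes nothing about the shape of the weight.

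### 3.3 A Lower Bound for Local Weights

A weight has **look-ahead $R$** if each $h_n$ depends on the data only through $t_1,\dots,t_{n+R}$.

**Theorem 3.4.** *For every integer $R\ge1$, every weight with look-ahead $R$ has $\operatorname{Risk}(h)\ge c/\sqrt R$.*

The case $R=1$ includes the product $x_{n-1}x_n$ and the coordinatewise distance $\min(x_{n-1},x_n)$ of [16]. It also includes their powers, their truncations and their products with any function of $t_n$. For all of these the risk stays bounded away from zero as $T\to\infty$, however they are tuned to $T$.

## 4 Optimal Weights

We now show that Theorem 3.3 is sharp, and then extend it to weights that read more than the timestamps.

### 4.1 Block Weights

Fix an integer $R\ge1$, and let $\phi(x)=1-e^{-x}$ and $q(x)=1-e^{-Rx}$. For $0\le i<j\le N$ with $j-i\le R$, set

$$
B_{ij}=\phi(x_i)\,\phi(x_j)\prod_{i<m<j}q(x_m),
$$

and set $B_{ij}=0$ otherwise. The **block weight** is

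$$
h_n^R=\sum_{i<n\le j}B_{ij}. \tag{2}
$$

The term $B_{ij}$ gives the same weight to all of the events $i+1,\dots,j$. It switches off gradually when an outer gap closes, and sharply when an inner gap closes. Similar sums of products over windows serve as jump rates in constrained lattice gases [7].

Every term of (2) vanishes when $x_{n-1}=0$ or $x_n=0$, so $h^R$ is valid. It has look-ahead $R$ and does not use the true parameter.

**Theorem 4.1.** *For $1\le R\le T$, the block weight satisfies*

$$
\sigma_\theta^2\le C\Big(\frac T{R^2}+\theta^2\frac RT\Big),\qquad \sigma_\beta^2\le C\,\frac RT .
$$

At $\theta=0$ this gives $\sigma_\theta^2\sigma_\beta^4\le C/T$ for every such $R$, so block weights attain the whole trade-off in Theorem 3.3. For general $\theta$, take $R=\lceil T^{2/3}\rceil$ and combine the result with Theorems 3.3 and 3.4.

**Corollary 4.2.** *We have $\inf_h\operatorname{Risk}(h)\asymp T^{-1/3}$. Look-ahead of order $T^{2/3}$ is necessary and sufficient to attain this order.*

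### 4.2 Weights That Depend on Marks

So far the weight has known the model but has seen only the timestamps. We can instead let it see the whole observation, and require it to work for a class of models. This matches the aim in [4] of choosing a weight without knowledge of the distribution.

Replace the types by observed marks $\omega_0,\dots,\omega_N\in[0,1]$, such as locations. For a measurable $\kappa:[0,1]\to\{-1,1\}$ with $\int\kappa=0$, consider the model with density proportional to

$$
\exp\Big(\theta S+\beta\sum_{n=0}^N\kappa(\omega_n)x_n\Big).
$$

The function $\kappa$ is known when the score is computed, and only $(\theta,\beta)$ is estimated. Weights are defined as in Section 2.2, except that they may now depend on all timestamps and all marks. Let $\operatorname{Risk}_\kappa$ denote the risk in this model, taken to be infinite if $G$ is singular.

**Theorem 4.3.** *With the infimum taken over all such weights,*

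$$
\inf_h\ \sup_\kappa\ \operatorname{Risk}_\kappa(h)\asymp T^{-1/3}.
$$

## 5 Matrix-Weighted Score Matching

Integration by parts only requires two colliding events to be moved at the same speed. A per-event weight achieves this by stopping both. A matrix weight can let them move together.

Matrix weights appear in [2], and Shetty, Mahajan and Seelamantula [15] point out that they can vanish across a face without vanishing along it. We use the Brownian bridge covariance

$$
H_{mn}=\min(t_m,t_n)-t_mt_n/T
$$

and the loss $\frac12\psi^\top H\psi+\sum_n\partial_n(H\psi)_n$. In gap coordinates, $H$ is the Wright–Fisher matrix. This geometry is already used for score matching on simplices [3, 14], so what is new in this section is the dependence on $T$.

The loss takes $O(N)$ operations to evaluate, because it equals

$$
\sum_{j=0}^N\Big[\tfrac12x_j(\gamma_j-\bar\gamma)^2+(\gamma_j-\bar\gamma)\Big],\qquad
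\gamma_j=\theta\,\frac{N-j}T+\beta k_j,\qquad \bar\gamma=\frac1T\sum_{j=0}^Nx_j\gamma_j. \tag{3}
$$

**Theorem 5.1.** *The minimizer of the average of (3) is consistent and asymptotically normal. Its risk and the risk of MLE both lie between $c/T$ and $C/T$.*

The table summarizes the results for model (1).

| Estimator | Risk |
|---|---|
| WSM with $h_n=w(t_n)$ | inconsistent |
| WSM with the distance weight, at $\theta=0$ | $\ge cT$ |
| WSM with any weight of look-ahead $R$ | $\ge cR^{-1/2}$ |
| WSM with the best weight | $\asymp T^{-1/3}$ |
| Score matching with the matrix weight $H$ | $\asymp T^{-1}$ |
| MLE | $\asymp T^{-1}$ |

## 6 Limitations

The exponent $1/3$ is proved for model (1) with weak interaction, and other models may have other exponents. Risk refers to the limit $M\to\infty$ at each fixed $T$. The lower bounds concern the WSM objective alone. They do not cover an added classification loss for the types, or the autoregressive objective, which in this model needs ratios of normalizing constants. They also do not cover weights that both read the marks and are tailored to the particular model. Theorem 3.4 is shown to be sharp only at $R\asymp T^{2/3}$.

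## 7 Conclusions

The vanishing weights that make score matching consistent for point processes can have a cost that grows polynomially with the sequence length. In the model studied here, the best weight loses a factor of order $T^{2/3}$ against MLE, and local weights lose at least a factor of order $T$. Coupling the scores of different events through a matrix removes the loss and still avoids the normalizing constant.

## A Auxiliary Results

Continue the timestamps beyond $T$ by an independent unit-rate Poisson process. Let $y_0,y_1,\dots$ be the waiting times of the extended sequence, and let $\mathcal F_n=\sigma(y_0,\dots,y_{n-1})$. This filtration does not contain the types. We have $\{n\le N\}\in\mathcal F_n$, $x_n=y_n$ for $n<N$, and $x_N\le y_N$.

**Lemma A.1.** *The following hold for $|\theta|\le1$ and $0\le\beta\le1/10$.*

*(a) Given $\mathcal T$, the types are independent, with means $\tau_n=\tanh(\beta x_n)$.*

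*(b) The extended timestamps have conditional intensity in $[1/4,2]$. Hence $N$ lies stochastically between Poisson variables with means $T/4$ and $2T$, and for $0<\varepsilon\le1$,*

$$
\mathbb E[\cosh^2(\beta y_n)\mid\mathcal F_n]\le5,\qquad
\frac\varepsilon5\le\mathbb E[e^{-y_n/\varepsilon}\mid\mathcal F_n]\le\frac{2\varepsilon}{1+2\varepsilon},\qquad
\Pr(1\le y_n\le2\mid\mathcal F_n)\ge c. \tag{4}
$$

*(c) The reflection $(x_n,k_n)\mapsto(x_{N-n},k_{N-n})$ maps the law at $(\theta,\beta)$ to the law at $(-\theta,\beta)$.*

*(d) $\operatorname{Var}\Phi\le4T$.*

*Proof.* Part (a) follows from the product form of (1). Part (c) holds because reflection fixes $\Phi$ and negates $S$.

For (b), summing out the types gives $p(\mathcal T)\propto e^{\theta S}\prod_n\cosh(\beta x_n)$. Inserting an event at $t$ that splits a gap into $x$ and $x'$ multiplies this density by

$$
\frac{e^{\theta(t/T-1/2)}}{1+\tanh(\beta x)\tanh(\beta x')}\in[1/4,2].
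$$

The conditional intensity at $t<T$ is the ratio of $\int p(\text{past},t,\text{future})$ to $\int p(\text{past},\text{future})$, where both integrals run over configurations in $(t,T]$. It therefore lies in the same interval. So, given $\mathcal F_n$, the waiting time $y_n$ has hazard rate in $[1/4,2]$. Comparison with exponential variables, together with $\cosh^2(\beta y)\le e^{y/5}$, gives (4).

For (d), write $\Phi=\int_0^Tk(t)\,dt$, where $k(t)$ is the most recent type. At $\beta=0$, the process $k(t)$ is a Markov chain that flips at rate $\mu(t)/2$, where $\mu(t)=e^{\theta(t/T-1/2)}\ge1/2$. Let $f_{\pm}(t)$ be the expectation of $\exp(\beta\int_t^Tk)$ under this chain, given $k(t)=\pm1$. Tilting by $e^{\beta\Phi}$ is a Doob transform, and gives a Markov chain with flip rates $\mu f_-/(2f_+)$ and $\mu f_+/(2f_-)$. Their sum is at least $\mu\ge1/2$. The covariance of a two-state chain decays at the sum of its flip rates, so $\operatorname{Cov}(k(s),k(t))\le e^{-|t-s|/2}$. Integrating gives (d). ∎

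Call a function of $(\mathcal T,k)$ *smooth* if it is infinitely differentiable on each closed simplex, and if it and its derivatives of each order are bounded by polynomials in $N$. These polynomials may depend on $T$ and on tuning parameters. For a field $u=(u_1,\dots,u_N)$, put $u_0=u_{N+1}=0$ and define

$$
\delta(u)=\sum_{n=1}^N(\partial_nu_n+\psi_nu_n),\qquad V_j=u_{j+1}-u_j\quad(0\le j\le N).
$$

Thus $V_j$ is the rate at which $u$ changes the gap $x_j$. Call $u$ *tangent* if $V_j=0$ whenever $x_j=0$.

Part (b) of the next lemma is a version of the classical second-moment identity for the divergence operator.

**Lemma A.2.** *(a) Suppose that $u$ is smooth and tangent, or that $u_n=h_n\,v^\top a_n$ for a valid weight $h$ and some $v\in\mathbb R^2$. Then for every smooth $Z$,*

$$
\mathbb E[Z\,\delta(u)]=-\mathbb E\sum_nu_n\,\partial_nZ .
$$

*(b) If $u$ is smooth and tangent, then*

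$$
\mathbb E\,\delta(u)^2=\mathbb E\sum_{m,n}\partial_mu_n\,\partial_nu_m=\mathbb E\sum_{i,j}\frac{\partial V_j}{\partial x_i}\frac{\partial V_i}{\partial x_j}.
$$

*In the last sum, the $V_j$ are extended smoothly to unconstrained $(x_0,\dots,x_N)$ near the simplex, in any way that keeps $\sum_jV_j=0$.*

*Proof.* (a) Fix $N$ and $k$, and integrate $\sum_n\partial_n(Zu_np_\vartheta)$ over the simplex. In the first case, the flux through every face is zero. In the second case, each summand integrates to zero in $t_n$. Summation over $N$ and $k$ is justified by the moment condition on $h$ and the finiteness of all moments of $N$.

(b) Let $w_n=\sum_mu_m\partial_mu_n$. On the face $x_j=0$, the function $V_j$ vanishes and $u$ is parallel to the face. Hence $w_{j+1}-w_j=\sum_mu_m\partial_mV_j=0$ there, so $w$ is tangent. Since $\psi$ does not depend on the timestamps,

$$
\delta(w)=\sum_{m,n}\partial_mu_n\,\partial_nu_m+\sum_mu_m\,\partial_m\delta(u).
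$$

By (a), the left side has mean zero and the last sum has mean $-\mathbb E\,\delta(u)^2$. This proves the first equality.

The Jacobian of $V$ maps $\mathbb R^{N+1}$ into the hyperplane of vectors with sum zero. Its restriction to that hyperplane is conjugate to the Jacobian of $u$. The squares of the two Jacobians therefore have the same trace. ∎

## B Proof of Results in Section 3

Fix a valid weight. For random variables $f_1,\dots,f_N$, define the weighted average

$$
\langle f_n\rangle=\frac{\mathbb E\sum_{n=1}^Nh_nf_n}{\mathbb E\sum_{n=1}^Nh_n},\qquad\text{and let}\qquad b=\frac{\langle D_n\rangle}{\langle D_n^2\rangle}.
$$

For smooth functions $z_0,\dots,z_N$ of the timestamps, define

$$
(\mathcal Az)_n=\partial_n(z_{n-1}-z_n)+\beta(\tau_{n-1}+\tau_n)(z_{n-1}+z_n),\qquad
\|z\|^2=\mathbb E\sum_{m=0}^Nz_m^2\cosh^2(\beta x_m).
$$

**Lemma B.1.** *For every such $z$,*

$$
\big|\beta\langle z_n-z_{n-1}\rangle-b\,\langle(\mathcal Az)_n\rangle\big|\le\sigma_\theta\|z\|/T, \tag{5}
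$$

$$
\big|\langle(\mathcal Az)_n\rangle\big|\le(2\sigma_\theta/T+4\sigma_\beta)\,\|z\|. \tag{6}
$$

*Moreover, $|b|\le C\sigma_\theta/\sqrt T$.*

*Proof.* For smooth $Z$, write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$ and define $A_0,A_1$ by

$$
(TA_0,\,A_1)^\top=-\mathbb E[Z\,G^{-1}U].
$$

Cauchy–Schwarz gives $|A_0|\le\sigma_\theta\|Z\|_2/T$ and $|A_1|\le\sigma_\beta\|Z\|_2$. By Lemma A.2(a), $G(TA_0,A_1)^\top=\mathbb E\sum_nh_na_n\partial_nZ$. The two coordinates of this identity are

$$
\langle\partial_nZ\rangle=A_0+A_1\langle D_n\rangle,\qquad
\langle D_n\partial_nZ\rangle=A_0\langle D_n\rangle+A_1\langle D_n^2\rangle .
$$

Since $0\le b\langle D_n\rangle\le1$ and $|D_n|\le2$, we obtain

$$
|\langle\partial_nZ\rangle-b\langle D_n\partial_nZ\rangle|\le\frac{\sigma_\theta}T\|Z\|_2,\qquad
|\langle D_n\partial_nZ\rangle|\le\Big(\frac{2\sigma_\theta}T+4\sigma_\beta\Big)\|Z\|_2. \tag{7}
$$

We build $Z$ from the centred types

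$$
\xi_m=(k_m-\tau_m)\cosh^2(\beta x_m)=\tfrac12k_m\big(1+e^{-2\beta k_mx_m}\big).
$$

Their derivatives in $x_m$ are $\dot\xi_m=-\beta e^{-2\beta k_mx_m}$. Given $\mathcal T$, variables with different indices are independent, and the conditional moments are

$$
\mathbb E\,\xi_m=0,\quad \mathbb E\,k_m\xi_m=1,\quad \mathbb E\,\xi_m^2=\cosh^2(\beta x_m),\quad
\mathbb E\,\dot\xi_m=-\beta,\quad \mathbb E\,k_m\dot\xi_m=\beta\tau_m .
$$

First take $Z=\sum_m\xi_mz_m$. Then $\|Z\|_2=\|z\|$ and

$$
\partial_nZ=\sum_m\xi_m\partial_nz_m+\dot\xi_{n-1}z_{n-1}-\dot\xi_nz_n .
$$

It follows that

$$
\mathbb E[\partial_nZ\mid\mathcal T]=\beta(z_n-z_{n-1}),\qquad \mathbb E[D_n\partial_nZ\mid\mathcal T]=(\mathcal Az)_n .
$$

The weight depends only on $\mathcal T$, so these conditional means may be substituted in (7). This gives (5) and (6).

Next take $Z=\sum_{m=1}^N\xi_{m-1}\xi_m$. With $\xi_{-1}=\xi_{N+1}=0$,

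$$
\partial_nZ=\dot\xi_{n-1}(\xi_{n-2}+\xi_n)-\dot\xi_n(\xi_{n-1}+\xi_{n+1}).
$$

Thus $\mathbb E[\partial_nZ\mid\mathcal T]=0$ and $\mathbb E[D_n\partial_nZ\mid\mathcal T]=2\beta$. The summands of $Z$ are conditionally orthogonal, so (4) gives $\|Z\|_2^2\le CT$. The first inequality in (7) now gives the bound on $b$. ∎

### B.1 Proof of Proposition 3.1

If $h$ is valid, Lemma A.2(a) with $Z=1$ gives $\mathbb EU=0$, so the estimator is consistent.

For an arbitrary weight, compute the mean of the second coordinate of $U$ by summing over the types and then integrating in $t_n$:

$$
\mathbb EU_2=\sum_{N\ge1}\sum_{n=1}^N\int\Big[h_n\,p(\mathcal T)\,(\tau_{n-1}-\tau_n)\Big]_{t_n=t_{n-1}}^{t_n=t_{n+1}}\,d\mathcal T_{-n}.
$$

Here $\mathcal T_{-n}$ denotes the other timestamps. We have $\tau_n=0$ at the upper endpoint and $\tau_{n-1}=0$ at the lower one. The bracket therefore equals

$$
\tanh\big(\beta(t_{n+1}-t_{n-1})\big)\,\Big\{(h_np)\big|_{t_n=t_{n+1}}+(h_np)\big|_{t_n=t_{n-1}}\Big\}.
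$$

Every term is nonnegative, $p$ is positive and $\beta>0$. Hence $\mathbb EU_2=0$ forces $h$ to be valid. ∎

### B.2 Proof of Proposition 3.2

At $\theta=0$, reflection gives $G_{12}=T^{-1}\mathbb E[\rho(k_0-k_N)]=0$. Therefore

$$
\sigma_\theta^2=\frac{K_{11}}{G_{11}^2}=\frac{T^2\,\mathbb E\big[\sum_n\partial_n\rho+\beta\rho(k_0-k_N)\big]^2}{(\mathbb E[N\rho])^2}. \tag{8}
$$

At $\beta=0$, this is also the variance in the one-parameter Poisson model.

Let $\eta=1/(32T)$. The event $y_0\le\eta$ has probability at least $c/T$. Given this event, Lemma A.1(b) bounds the expected number of other gaps of length at most $2\eta$ by $4\eta(2T+1)+4\eta\le1/2$. So with probability at least $c/T$, we have $x_0\le\eta$ and every other gap exceeds $2\eta$. In that case $x_0$ is the unique minimizer defining $\rho$, so $\sum_n\partial_n\rho=1$ and the bracket in (8) is at least $1/2$. The numerator of (8) is thus at least $cT$.

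On $\{N\ge T/8\}$ we have $\rho\le\min_{j<T/8}y_j$. This minimum exceeds $s$ with probability at most $e^{-sT/32}$, so its second moment is at most $C/T^2$. Also $N\rho\le T$ always. By Cauchy–Schwarz,

$$
\mathbb E[N\rho]\le(\mathbb EN^2)^{1/2}\,C/T+T\Pr(N<T/8)\le C.
$$

Substituting in (8) gives $\sigma_\theta^2\ge cT$. ∎

### B.3 Proof of Theorem 3.3

Reflecting both the data and the weight sends $(\hat\theta,\hat\beta)$ to $(-\hat\theta,\hat\beta)$. It preserves validity, $\sigma_\theta$ and $\sigma_\beta$, and it negates $b$. By Lemma A.1(c), we may assume that $b\le0$.

**Test functions.** Fix $0<\varepsilon\le1$ and put $e_n=e^{-x_n/\varepsilon}$. Starting from $\ell_{-1}=0$, define for $0\le n\le N$

$$
w_n=1+\ell_{n-1},\qquad r_n=w_ne_n,\qquad \ell_n=w_n-r_n .
$$

Thus $\ell_n$ is a smoothed count of the events since the last gap shorter than $\varepsilon$, and $r_n$ is the amount removed from the count at step $n$. All three quantities lie in $[0,n+1]$. We have

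$$
\ell_n-\ell_{n-1}=1-r_n,\qquad \partial_nr_{n-1}=-\frac{r_{n-1}}\varepsilon,\qquad \partial_nr_n=\frac{r_n+e_nr_{n-1}}\varepsilon .
$$

In particular, $\partial_n(\ell_{n-1}-\ell_n)=\partial_nr_n\ge0$. Since $0\le\tau_n\le1$, it follows that

$$
(\mathcal A\ell)_n\ge0,\qquad -(\mathcal Ar)_n\ge\Big(\frac1\varepsilon-2\beta\Big)(r_{n-1}+r_n)\ge\frac{r_n}{2\varepsilon}.
$$

Apply (5) to $\ell$, using $b\le0$, and apply (6) to $r$. This gives

$$
1-\langle r_n\rangle\le\frac{\sigma_\theta\|\ell\|}{\beta T},\qquad
\langle r_n\rangle\le2\varepsilon\Big(\frac{2\sigma_\theta}T+4\sigma_\beta\Big)\|r\|. \tag{9}
$$

**Their norms.** Since $r_nw_n\le w_n^2-\ell_n^2$, every sequence satisfies

$$
\sum_{n=0}^Nr_nw_n\le\sum_{n=0}^N(w_n^2-\ell_{n-1}^2)\le2\sum_{n=0}^Nw_n .
$$

Let $Q=\mathbb E\sum_{n=0}^Nw_n^2$, which is finite. The variable $w_n\mathbf 1\{n\le N\}$ is $\mathcal F_n$-measurable, $e_n\ge e^{-y_n/\varepsilon}$, and $\mathbb E(N+1)\le3T$. So (4) and Cauchy–Schwarz give

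$$
\frac\varepsilon5\,Q\le\mathbb E\sum_{n=0}^Nr_nw_n\le2\sqrt{3TQ}.
$$

Hence $Q\le300T/\varepsilon^2$ and $\mathbb E\sum_nr_nw_n\le60T/\varepsilon$. Using $\ell_n\le w_n$, (4) and $e_n\cosh^2(\beta x_n)\le1$, we obtain

$$
\|\ell\|^2\le5Q\le\frac{1500T}{\varepsilon^2},\qquad \|r\|^2\le\mathbb E\sum_nr_nw_n\le\frac{60T}\varepsilon .
$$

**Conclusion.** Adding the two inequalities in (9) gives a constant $C_0$, depending only on $\beta$, such that

$$
1\le C_0\Big(\frac{\sigma_\theta}{\varepsilon\sqrt T}+\sigma_\beta\sqrt{\varepsilon T}\Big)\qquad\text{for all }0<\varepsilon\le1 . \tag{10}
$$

We may assume $C_0\ge1$. In the proof of Lemma B.1, the choice $Z=\Phi-\mathbb E\Phi$ has $\partial_nZ=D_n$ and so gives $A_1=1$. Therefore $\sigma_\beta^2\ge1/\operatorname{Var}\Phi\ge1/(4T)$.

We can thus take $\varepsilon=1/(4C_0^2T\sigma_\beta^2)\le1$. The second term on the right of (10) then equals $1/2$, so

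$$
\sigma_\theta\ge\frac{\varepsilon\sqrt T}{2C_0}=\frac1{8C_0^3\sqrt T\,\sigma_\beta^2}.
$$

This is the claimed trade-off. The risk bound follows from $\operatorname{Risk}(h)^3\ge\sigma_\theta^2\sigma_\beta^4$ and Proposition 3.1. ∎

### B.4 Proof of Theorem 3.4

We may assume that $h$ is valid. By Theorem 3.3, we may also assume that $R\le T^{2/3}$. If $|b|R>1/8$, Lemma B.1 gives $\sigma_\theta^2\ge cT/R^2\ge c/\sqrt R$. So suppose that $|b|R\le1/8$.

Put $\varepsilon=\sqrt R/T$, so that $R\varepsilon\le1$. Let $e_j=e^{-x_j/\varepsilon}$ for $j\le N$ and $e_j=\varepsilon$ for $j>N$. Define

$$
\alpha=\langle e_{n-1}+e_n\rangle,\qquad \alpha_i=\langle e_{n+i}\rangle\quad(1\le i\le R).
$$

By the look-ahead assumption, $h_n\mathbf 1\{n\le N\}$ is $\mathcal F_{n+R}$-measurable. Hence (4) gives $\alpha_R\ge\varepsilon/5$. Choose $L\in\{1,\dots,R\}$ to maximize $\alpha_L$, so that $\alpha_L\ge\varepsilon/5$.

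**Test functions.** We have $-(\mathcal Ae)_n\ge(e_{n-1}+e_n)/(2\varepsilon)$. Applying (6) and (5) to $e$ gives

$$
\alpha\le2\varepsilon\Big(\frac{2\sigma_\theta}T+4\sigma_\beta\Big)\|e\|,\qquad
\frac{|b|\alpha}{2\varepsilon}\le\beta\alpha+\frac{\sigma_\theta\|e\|}T. \tag{11}
$$

Next let $z_m=\sum_{j=m+1}^{m+L}e_j$. Then $z_n-z_{n-1}=e_{n+L}-e_n$ and $\partial_n(z_{n-1}-z_n)=e_n/\varepsilon$. By the choice of $L$, we have $\langle z_{n-1}+z_n\rangle\le\alpha+2R\alpha_L$. Hence

$$
0\le\langle(\mathcal Az)_n\rangle\le2\alpha/\varepsilon+4\beta R\alpha_L .
$$

Now (5) gives

$$
\beta(\alpha_L-\alpha)\le\sigma_\theta\|z\|/T+2|b|\alpha/\varepsilon+4\beta|b|R\alpha_L .
$$

The last term is at most $\beta\alpha_L/2$. Using (11) and $\alpha_L\ge\varepsilon/5$, we conclude that

$$
\varepsilon\le C\Big(\varepsilon\sigma_\beta\|e\|+\frac{\sigma_\theta}T\big(\|e\|+\|z\|\big)\Big). \tag{12}
$$

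**Their norms.** By reflection and (4), $\mathbb Ee_N\le2\varepsilon+e^{-T/\varepsilon}\le3\varepsilon$. Applying (4) to the other gaps gives

$$
\|e\|^2\le\mathbb E\sum_{j\le N}e_j\le CT\varepsilon .
$$

For $z$, use the bound

$$
z_m\le R\varepsilon+\sum_{j=m+1}^{m+R}e^{-y_j/\varepsilon}+e_N\mathbf 1\{m<N\}.
$$

Given $\mathcal F_{m+1}$, the middle sum has second moment at most $2R\varepsilon+(2R\varepsilon)^2\le6R\varepsilon$. The first two terms therefore contribute at most $CTR\varepsilon$ to $\|z\|^2$. After reflection, the last term contributes at most

$$
C\,\mathbb E\Big[e_0\sum_{m=1}^N\cosh^2(\beta x_m)\Big]\le C\,\mathbb E\big[e^{-y_0/\varepsilon}N\big]\le CT\varepsilon,
$$

because $\mathbb E[N\mid y_0]\le2T+1$. Thus $\|z\|^2\le CTR\varepsilon$.

**Conclusion.** Substitute these bounds in (12) and divide by $\varepsilon$:

$$
1\le C\Big(\sigma_\beta\sqrt{T\varepsilon}+\sigma_\theta\sqrt{R/(T\varepsilon)}\Big)=CR^{1/4}(\sigma_\beta+\sigma_\theta).
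$$

Squaring proves the theorem. ∎

## C Proof of Results in Section 4

### C.1 Proof of Theorem 4.1

Write $h=h^R$. The fields $(h_n)$ and $(D_nh_n)$ are smooth and tangent. We bound the entries of $K$ and $G$ in turn.

**The entry $K_{11}$.** For $u_n=h_n$,

$$
V_j=\sum_{l>j}B_{jl}-\sum_{i<j}B_{ij}.
$$

These functions sum to zero for all values of the gaps. Each $B_{ij}$ depends only on $x_i,\dots,x_j$ and is nondecreasing in each of them. So for $i<j$ we have $\partial V_j/\partial x_i\le0\le\partial V_i/\partial x_j$, and all off-diagonal terms in Lemma A.2(b) are nonpositive. Also $|\partial V_j/\partial x_j|\le R$, since $0\le\phi'\le1$. Hence

$$
K_{11}=T^{-2}\,\mathbb E\,\delta(h)^2\le T^{-2}R^2\,\mathbb E(N+1)\le3R^2/T .
$$

**The entry $K_{22}$.** Let $g_i=1+Re^{-Rx_i}$. The sum (2) has at most $R^2$ terms. So $|\partial_mh_n|\le R^2(g_{m-1}+g_m)$, and $\partial_mh_n=0$ when $|m-n|>R$. Lemma A.2(b) with $u_n=D_nh_n$ gives

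$$
K_{22}\le16R^4\ \mathbb E\sum_{0\le i,j\le N,\ |i-j|\le R+1}g_ig_j .
$$

By (4), $\mathbb E[g_j\mathbf 1\{j<N\}\mid\mathcal F_j]\le3\cdot\mathbf 1\{j\le N\}$. Also $g_j\le1+R$. Therefore $\mathbb E\sum_{i\le N}g_i\le C(T+R)\le CT$.

The terms with $i\ne j$ and $i,j<N$ contribute at most $CTR$, by conditioning at the larger index. The remaining terms have $i=j$ or an index equal to $N$, and they sum to at most $3(1+R)\sum_ig_i$. Thus

$$
K_{22}\le CTR^5 .
$$

**The diagonal of $G$.** Let $W=\mathbb E\sum_nh_n$, so that $W\le2TR^2$. Then $G_{11}=W/T^2$ and $G_{22}\le4W$. Since $\mathbb E[D_n^2\mid\mathcal T]\ge\operatorname{sech}^2(\beta x_n)$,

$$
G_{22}\ge\sum_{i<n\le j\le i+R}\mathbb E\big[B_{ij}\operatorname{sech}^2(\beta x_n)\,\mathbf 1\{j<N\}\big].
$$

Fix a triple $(i,n,j)$. Replace each $x_m$ by $y_m$, and drop the indicator for the moment. The integrand becomes a product of $[0,1]$-valued functions, one of each of $y_i,\dots,y_j$.

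A factor with index $m\in\{i,n,j\}$ is at least $c$ when $y_m\in[1,2]$, so by (4) its conditional mean is at least $c$. Each of the other factors, of which there are at most $R$, equals $q(y_m)$ and has conditional mean at least $(1+2/R)^{-1}$. Successive conditioning shows that the product has mean at least a constant $c_0>0$, independent of $R$.

If $j\le T/8$, restoring the indicator costs at most $\Pr(N\le T/8)$, which is below $c_0/2$ for $T\ge T_0$. Since $R\le T$, there are at least $cTR^2$ triples with $j\le T/8$. Hence $G_{22}\ge cTR^2$. As $W\ge G_{22}/4$, we obtain

$$
G_{22}\asymp TR^2,\qquad G_{11}\asymp R^2/T .
$$

**The entry $G_{12}$.** The sum of $D_n$ over $i<n\le j$ is $k_i-k_j$. Therefore

$$
TG_{12}=\mathbb E\sum_{i<j}B_{ij}(\tau_i-\tau_j).
$$

Fix $N$, $i$ and $j$, and exchange $x_i$ with $x_j$. This preserves Lebesgue measure, $B_{ij}$ and $\prod_m\cosh(\beta x_m)$. It negates $\tau_i-\tau_j$, and it changes $S$ by $(j-i)(x_j-x_i)/T$. Symmetrizing under the exchange gives

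$$
TG_{12}=\mathbb E\sum_{i<j}B_{ij}(\tau_i-\tau_j)\tanh\frac{\theta(j-i)(x_i-x_j)}{2T}.
$$

Each nonzero summand has absolute value at most $|\theta|R(x_i+x_j)/(2T)$. Each gap occurs in at most $2R$ such pairs, and the gaps sum to $T$. Hence $|G_{12}|\le|\theta|R^2/T$.

**Conclusion.** For $T\ge T_0$ we have $\det G\ge cR^4$. Therefore

$$
(G^{-1})_{11}\le\frac{CT}{R^2},\qquad (G^{-1})_{22}\le\frac C{TR^2},\qquad |(G^{-1})_{12}|\le\frac{C|\theta|}{TR^2}.
$$

Insert these bounds and those on $K$ into $\Sigma_{ii}\le2(G^{-1})_{i1}^2K_{11}+2(G^{-1})_{i2}^2K_{22}$. This gives both claims. ∎

### C.2 Proof of Theorem 4.3

For every $\kappa$, the timestamps and the signs $\kappa(\omega_n)$ have the law (1). The block weight therefore gives the upper bound.

For the lower bound, fix a weight $h(\mathcal T,\omega)$ with $\sup_\kappa\operatorname{Risk}_\kappa(h)<\infty$. Let $\kappa_J(\omega)=(-1)^{\lfloor2^J\omega\rfloor}$, $J\ge1$, be the Rademacher functions. We show that as $J\to\infty$, the marks stop giving $h$ any information about the signs.

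Given $\mathcal T$, the marks have density $\prod_n(1+\tau_n\kappa_J(\omega_n))$, which lies in $[e^{-2\beta T},e^{\beta T}]$. The moment condition on $h$ thus also holds when the marks are independent and uniform.

Let $f(\mathcal T,\omega,k)$ be any entry of $U$, $UU^\top$ or $\sum_nh_na_na_n^\top$, with the signs $k$ treated as a separate argument. In model $\kappa_J$, its conditional mean given $\mathcal T$ is

$$
\int f\big(\mathcal T,\omega,\kappa_J(\omega)\big)\prod_{n=0}^N\big(1+\tau_n\kappa_J(\omega_n)\big)\,d\omega .
$$

Expand the integrand as a multilinear polynomial in the $N+1$ signs. Its coefficients do not depend on $J$, and they are integrable in $\omega$ for almost every $\mathcal T$.

For each nonempty index set $I$, the functions $\prod_{n\in I}\kappa_J(\omega_n)$, $J\ge1$, are orthonormal and bounded by one. Their integrals against a fixed integrable function tend to zero, by Bessel's inequality and approximation in $L^1$. Only the constant term of the polynomial survives in the limit.

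By dominated convergence in $\mathcal T$, the quantities $\mathbb EU$, $K$ and $G$ converge to their values in a limiting model. In that model $(\mathcal T,k)$ has the law (1), and given $(\mathcal T,k)$ the marks are independent and uniform.

Let $\bar h_n(\mathcal T)=\int h_n(\mathcal T,\omega)\,d\omega$, which is a weight in the sense of Section 2.2. Both $U$ and $G$ are linear in the weight. So in the limiting model,

$$
G=G(\bar h),\qquad \mathbb E[U\mid\mathcal T,k]=U(\bar h).
$$

The risk is finite for each $J$, so $\mathbb EU=0$ for each $J$. Hence $\mathbb EU(\bar h)=0$, and $\bar h$ is valid by Proposition 3.1. Jensen's inequality gives $K\succeq K(\bar h)$ in the limit. By Theorem 3.3,

$$
\lim_{J\to\infty}\operatorname{Risk}_{\kappa_J}(h)\ge\operatorname{Risk}(\bar h)\ge cT^{-1/3}. \qquad ∎
$$

## D Proof of Results in Section 5

### D.1 Proof of Theorem 5.1

For $v\in\mathbb R^2$, let

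$$
\gamma_j=v_1\frac{N-j}T+v_2k_j,\qquad \bar\gamma=\frac{\sum_jx_j\gamma_j}{\sum_jx_j},\qquad d_j=\gamma_j-\bar\gamma .
$$

Then $v^\top a_n=\gamma_{n-1}-\gamma_n$. Summation by parts gives

$$
u_m:=\sum_nH_{mn}\,v^\top a_n=\sum_{j=0}^N\gamma_jx_j\Big(\mathbf 1\{j<m\}-\frac{t_m}T\Big)=\sum_{j<m}d_jx_j .
$$

So $V_j=d_jx_j$, and $u$ is smooth and tangent. On the simplex,

$$
\frac{\partial V_j}{\partial x_i}=d_j\mathbf 1\{i=j\}-\frac{x_jd_i}T,\qquad
\sum_n\partial_nu_n=\sum_jd_j,\qquad
\sum_nu_n\,v^\top a_n=\sum_jx_jd_j^2 .
$$

Taking $v=\vartheta$ proves formula (3).

Let $U$ now denote the gradient of (3) at the true parameter, $G$ its mean Hessian, and $K=\mathbb EUU^\top$. Then $v^\top U=\delta(u)$, so $\mathbb EU=0$ by Lemma A.2(a). Since $|d_j|\le|v_1|+2|v_2|$, Lemma A.2(b) gives

$$
v^\top Kv=\mathbb E\sum_jd_j^2\Big(1-\frac{2x_j}T\Big)\le CT|v|^2 .
$$

Let $\gamma(t)=\gamma_j$ for $t\in[t_j,t_{j+1})$. Then

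$$
v^\top Gv=\mathbb E\sum_jx_jd_j^2=\frac1{2T}\int_0^T\!\!\int_0^T\mathbb E\big(\gamma(s)-\gamma(t)\big)^2\,ds\,dt .
$$

For $v=(1,0)$, the quantity $T|\gamma(s)-\gamma(t)|$ counts the events between $s$ and $t$. Its mean is at least $|t-s|/4$, so $G_{11}\ge T/192$. For $v=(0,1)$ we get $G_{22}\le T$.

For general $v$, keep only the conditional variance of the types given $\mathcal T$:

$$
v^\top Gv\ge v_2^2\ \mathbb E\sum_jx_j\Big(1-\frac{x_j}T\Big)\operatorname{sech}^2(\beta x_j)\ge cTv_2^2 .
$$

The last step holds because, by Lemma A.1(b), the expected number of gaps with length in $[1,2]$ is at least $cT$. The triangle inequality also gives

$$
(v^\top Gv)^{1/2}\ge|v_1|\sqrt{T/192}-|v_2|\sqrt T .
$$

Together, these two bounds show that $G\succeq cT\,I$. As in Section 2.2, the estimator is consistent and asymptotically normal, with $\Sigma=G^{-1}KG^{-1}\preceq(C/T)\,I$.

In the exponential family (1), MLE has asymptotic covariance $\Sigma_{\rm MLE}=\operatorname{Cov}(F)^{-1}$, where $F=(S,\Phi)^\top$. Lemma A.2(a) gives $\mathbb E[UF^\top]=-G$. The matrix Cauchy–Schwarz inequality then yields $\Sigma_{\rm MLE}\preceq\Sigma$. With Lemma A.1(d), we conclude that

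$$
\frac1{4T}\le\frac1{\operatorname{Var}\Phi}\le\operatorname{tr}\Sigma_{\rm MLE}\le\operatorname{tr}\Sigma\le\frac CT . \qquad ∎
$$
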